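# A Short Proof and a Correction of the Tight Progressive Validation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Kääriäinen and Langford (2005), the tight progressive validation bound. Its printed statement compares an error *rate* with an error *count*, while its recurrence and proof put both on the same scale. Our results are:

1. A proof of the printed statement in a few lines.
2. Counterexamples to the consistently scaled statement, which is evidently the intended one. That statement is false, so it cannot be proved at full strength.
3. A corrected bound that is exactly tight for every sample size and batch size. It changes only the base case of the recurrence.

## 1. Introduction

An online learner is tested on each example before it trains on it. How much does its number of mistakes tell us about the classifiers it produced? Blum et al. (1999), Cesa-Bianchi et al. (2001) and Cesa-Bianchi and Gentile (2005) answer with concentration inequalities. Kääriäinen and Langford (2005, Theorem 3) seek to remove the slack in such answers by computing the best play of an adversary.

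Their argument has two steps. An induction bounds the probability of a large deviation together with at most $d$ mistakes, for fixed $d$. Then $d$ is replaced by the observed number of mistakes. The second step is invalid, because a learner can choose which $d$ to aim for as the data arrive. We know of no other proof of their theorem. We show that:

1. The printed statement needs neither step (Theorem 1).
2. The first step alone gives an exact data-dependent bound, once the dependence on the count is moved into the base case (Theorem 2).
3. No argument can supply the second step (Theorem 3).

The closest other work is that of Storopoli (2026), who solves the corresponding extremal problem when the number of rounds is unrestricted. His Section 4.1 shows that substituting the observed count is valid if the total conditional mean is deterministic. It also gives two reasons for failure otherwise: the zero count uses the whole failure probability, and the law of the iterated logarithm drives coverage to zero. His thresholds dominate those considered here, so his results already imply failure for batch size one and long horizons. Both mechanisms in our Theorem 3 thus appear in his paper, as does calibrating a boundary by an additive constant. Our contribution is their treatment for the finite, batched recurrence, with elementary proofs and explicit small counterexamples.

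Throughout, $\delta\in(0,1)$, and $n=mk$ examples are drawn IID from a distribution $D$ and arrive in $m$ batches of size $k$. Before batch $j$, an algorithm $A$ chooses a classifier with true error rate $p_j$. This classifier makes $Z_j$ mistakes on the batch. Let $\mathcal F_j$ be generated by the first $j$ batches and any independent randomness of $A$. Then $p_j$ is $\mathcal F_{j-1}$-measurable, and

$$\Pr(Z_j=i\mid\mathcal F_{j-1})=b_{p_j}(i),\qquad b_p(i)=\binom ki p^i(1-p)^{k-i}.$$

Write

$$\hat e_j=\sum_{l\le j}Z_l,\qquad \Delta_j=\sum_{l\le j}(kp_l-Z_l),\qquad \bar e=\frac1m\sum_{j\le m}p_j,$$

and put $\hat e=\hat e_m$ and $\Delta=\Delta_m$. Thus $\bar e$ is the error rate of the uniformly randomized classifier, and $n\bar e=\hat e+\Delta$.

We prove the positive results first, and then give the counterexamples.

## 2. The Progressive Validation Bound

Kääriäinen and Langford consider an adversary who has $j$ batches left, may make $d$ more mistakes, and must gain a deviation of $x$. With $k$ suppressed, their recurrence is

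$$g_{0,d}(x)=I(x\le0),\qquad g_{j,d}(x)=\sup_{p\in[0,1]}\sum_{i=0}^{\min(d,k)}b_p(i)\,g_{j-1,d-i}(x+i-kp).\tag{1}$$

These functions take values in $[0,1]$ and are nonincreasing in $x$. We write suprema in place of their maxima, so nothing depends on attainment. The deviation allowed at count $d$ is

$$x_d=x_d(\delta)=\sup\{x:g_{m,d}(x)\ge\delta\}.$$

With $\bar e$ and $\hat e$ as defined in their paper, their theorem reads as follows.

**Theorem 1** *(Progressive Validation, as Printed) For all $D$, $A$, $m$ and $k$, with probability at least $1-\delta$,*

$$\bar e\le\hat e+x_{\hat e}.$$

**Proof.** Use the same $p$ at every level of (1) and keep only the term $i=0$. This gives $g_{m,d}(np)\ge(1-p)^n\ge1-np$. Taking $np=1-\delta$ shows that $x_d\ge1-\delta$ for every $d$.

Since $\bar e\le1$, a violation therefore requires $\hat e=0$ and $\bar e>1-\delta$. In that case there is a first index $J$ with $p_J>1-\delta$, and $Z_J=0$. The event $\{J=j\}$ belongs to $\mathcal F_{j-1}$, so a violation has probability at most

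$$\sum_{j=1}^m\Pr(J=j,\ Z_j=0)\le\delta^k\sum_{j=1}^m\Pr(J=j)\le\delta.\qquad\square$$

The proof is short because the printed statement is weak: it says nothing after a single mistake. In (1), each batch adds $kp-i$ to the deviation, so the claim that matches the recurrence is

$$\Pr\big(n\bar e\le\hat e+x_{\hat e}\big)\ge1-\delta.\tag{2}$$

Expressing all three terms as rates gives the same claim. We refute (2) in Sections 4 and 5, after proving a replacement.

## 3. Exact Online Bounds

We want the allowed deviation to depend on the number of mistakes. Instead of solving one game for each count, we put that dependence into the payoff of a single game.

Before seeing the data, fix a function $w:\{0,\dots,n\}\to[0,\infty]$ with $w(0)<\infty$. For integers $0\le a\le n-jk$, where $a$ counts the mistakes already made, define

$$h_0(a,x)=I(x+w(a)\le0),\qquad h_j(a,x)=\sup_{p\in[0,1]}\sum_{i=0}^kb_p(i)\,h_{j-1}(a+i,x+i-kp).\tag{3}$$

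One distribution suffices for all our lower bounds. Under $D_0$, the feature $X$ is uniform on $[0,1]$ and the label is $0$. The classifier $I(X<p)$ has error rate $p$, so a learner can select any $p_j$ it likes.

**Theorem 2** *(Exact Progressive Validation) For all $m$, $k$, $w$ and real $x$,*

$$\sup_{A,D}\ \Pr\big(\Delta\ge w(\hat e)+x\big)=h_m(0,x).\tag{4}$$

*Consequently, $t_w=\sup\{x:h_m(0,x)>\delta\}$ is the smallest constant $t$ such that, for all $A$ and $D$, with probability at least $1-\delta$,*

$$n\bar e\le\hat e+w(\hat e)+t.$$

The proof is the induction of Kääriäinen and Langford with a new base case. We write it in the standard supermartingale form used in gambling theory (Dubins & Savage, 1965).

**Proof.** Each $h_j$ is monotone in $x$, hence measurable. Put $M_j=h_{m-j}(\hat e_j,x-\Delta_j)$. By (3), $M_{j-1}$ is the supremum over $p$ of a sum whose value at $p=p_j$ is $E[M_j\mid\mathcal F_{j-1}]$. Hence $EM_m\le M_0=h_m(0,x)$. Since $M_m$ is the indicator of the event in (4), this proves the upper bound.

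Conversely, on $D_0$, let the learner choose each $p_j$ so that the sum is within $\varepsilon$ of its supremum. This takes one choice for each of the finitely many histories $(Z_1,\dots,Z_{j-1})$. Then $EM_m\ge M_0-m\varepsilon$, which proves (4).

Finally, (4) gives $\sup_{A,D}\Pr(\Delta>w(\hat e)+t)=\sup_{x>t}h_m(0,x)$. This is at most $\delta$ exactly when $t\ge t_w$. $\square$

The choice $w(d)=x_d$ yields the smallest additive constant that makes (2) true. Other choices recover the valid parts of the original argument.

**Fixed Mistake Budget** Let $w(a)=0$ for $a\le d$ and $w(a)=\infty$ otherwise. Comparing (1) and (3) shows that $h_j(a,x)=g_{j,d-a}(x)$ for $a\le d$, and $h_j(a,x)=0$ for $a>d$. Thus

$$\sup_{A,D}\ \Pr(\Delta\ge x,\ \hat e\le d)=g_{m,d}(x).\tag{5}$$

Letting $x$ decrease to $x_d(\delta)$ gives, for each fixed $d$,

$$\Pr\big(\Delta>x_d(\delta),\ \hat e\le d\big)\le\delta.\tag{6}$$

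The case $d=n$ confirms the version of their bound that ignores the mistake count.

**Deterministic Error Rate** Claim (2) holds unchanged when $\bar e$ is a constant (compare Storopoli, 2026, Corollary 6). Let $d\le n$ be the largest count with $n\bar e-d>x_d$. If there is none, no violation is possible. Otherwise a violation implies $\hat e\le d$, and hence $\Delta\ge n\bar e-d>x_d$, so (6) applies. When $\bar e$ is random, this $d$ is random too, and (6) cannot be used.

### 3.1. A Closed-Form Bound

We will need an estimate of $x_d$ that does not depend on $m$ or $k$. It follows from the exponential method of Freedman (1973).

**Lemma 1** *(Size of the Deviation) With $L=\ln(1/\delta)$, we have $x_d(\delta)\le L+\sqrt{2dL}$.*

**Proof.** Take $s>0$ and $\lambda=s/(1+s)$. Then

$$0\le\psi:=-\ln(1-\lambda)-\lambda=\sum_{r\ge2}\frac{\lambda^r}{r}\le\frac{\lambda^2}{2(1-\lambda)}=\frac{\lambda s}{2}.$$

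For each batch,

$$E\big[e^{\lambda(kp_j-Z_j)-\psi Z_j}\mid\mathcal F_{j-1}\big]=e^{\lambda kp_j}(1-\lambda p_j)^k\le1.$$

Therefore $Ee^{\lambda\Delta-\psi\hat e}\le1$. Markov's inequality and (5) give $g_{m,d}(x)\le e^{-\lambda(x-ds/2)}$. Hence $x_d\le L+L/s+ds/2$, and we take the infimum over $s$. $\square$

The familiar union bound over doubling scales now gives a repair that uses only the original recurrence. For $r\ge0$, put

$$d_r=2^r-1,\qquad \delta_r=\frac{\delta}{(r+1)(r+2)},\qquad L_r=\ln\frac1{\delta_r}.$$

**Corollary 1** *(Doubling Bound) For all $A$ and $D$, with probability at least $1-\delta$, the index $r=\lceil\log_2(\hat e+1)\rceil$ satisfies*

$$n\bar e\le\hat e+x_{d_r}(\delta_r)\le\hat e+L_r+2\sqrt{\hat eL_r}.$$

**Proof.** Apply (6) to every pair $(d_r,\delta_r)$, noting that $\sum_r\delta_r=\delta$. The selected index has $\hat e\le d_r$, which gives the first inequality. It also has $d_r\le2\hat e$, so Lemma 1 gives the second. $\square$

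## 4. Lower Bounds

An adversary can make (2) fail with probability close to $\delta$ using only the runs with no mistakes. After an early mistake, it can try again for a different count. One extra attempt is enough to exceed $\delta$, and repeated attempts eventually succeed.

For the second claim we use the law of the iterated logarithm (Hartman & Wintner, 1941). It states that if $W_j$ is the sum of the first $j$ terms of an IID sequence with mean zero and variance $\sigma^2\in(0,\infty)$, then $\limsup_j W_j/\sqrt{2\sigma^2j\ln\ln j}=1$ almost surely.

**Theorem 3** *(Failure of the Scaled Bound) Let $D=D_0$ and $L=\ln(1/\delta)$.*

*(a) If $n-k>1+L+\sqrt{2L}$, some algorithm has $\Pr(n\bar e>\hat e+x_{\hat e})>\delta$.*

*(b) For each fixed $k$ and $\delta$, some algorithm has $\Pr(n\bar e>\hat e+x_{\hat e})\to1$ as $m\to\infty$.*

**Proof.** (a) For $d=0$, only the term $i=0$ occurs in (1). Unrolling the recurrence and applying the arithmetic–geometric mean inequality gives, for $0\le x\le n$,

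$$g_{m,0}(x)=\sup\Big\{\prod_{j=1}^m(1-q_j)^k:\ q_j\in[0,1],\ k\sum_jq_j\ge x\Big\}=\Big(1-\frac xn\Big)^n.\tag{7}$$

Thus $x_0=np_*$, where $p_*\in(0,1)$ solves $(1-p_*)^n=\delta$. By the hypothesis and Lemma 1, we can fix $q\in(0,1)$ with $(n-k)q-1>x_1$.

Take $p\in(p_*,1)$. The learner uses error rate $p$ on the first batch. On all later batches it uses $p$ if $Z_1=0$, and $q$ otherwise. The bound is violated on two disjoint events:

- If $\hat e=0$, then $\Delta=np>x_0$.
- If $\hat e=Z_1=1$, then $\Delta=kp+(n-k)q-1>x_1$.

Their total probability is $(1-p)^n+b_p(1)(1-q)^{n-k}$. As $p\downarrow p_*$, this tends to $\delta+b_{p_*}(1)(1-q)^{n-k}>\delta$. So any $p$ close enough to $p_*$ works.

(b) Put $u(d)=L+\sqrt{2dL}$. First consider using error rate $1/2$ forever. The increments of $\Delta_j$ are then IID with mean zero and variance $k/4$, and $\hat e_j/j\to k/2$ almost surely. Hence

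$$\limsup_{j\to\infty}\frac{\Delta_j}{\sqrt{\hat e_j\ln\ln\hat e_j}}=1\quad\text{almost surely}.$$

Since $u(d)=o(\sqrt{d\ln\ln d})$, the first time $\tau$ with $\Delta_\tau>u(\hat e_\tau)$ is almost surely finite.

Now let the learner use error rate $1/2$ through batch $\tau$ and error rate $0$ afterwards. This freezes both the count and the deviation. On $\{\tau\le m\}$, Lemma 1 gives $\Delta>u(\hat e)\ge x_{\hat e}$, and $\Pr(\tau\le m)\to1$. $\square$

For $\delta=0.01$, the threshold in (a) is below $8.65$. So (2) fails for ten batches of any size at this confidence level, which is the setting of the original experiments.

The argument for (b) defeats every allowance $u(d)=o(\sqrt{d\ln\ln d})$ that is independent of $m$. For fixed $\delta$, Corollary 1 therefore has the best growth order among such allowances. Balsubramani (2014) gives finite-time bounds for this phenomenon.

## 5. A Numerical Example

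Three examples are enough to refute (2), and the calculation needs only (1) and (7). Take $m=n=3$, $k=1$ and $\delta=0.31$.

**The Thresholds** We first show that

$$g_{2,d}(y)\le(1-y/2)^2\qquad\text{for all $d$ and all real $y$.}$$

This is immediate for $y\le0$, so let $y>0$. From (1), $g_{1,d}(z)=(1-z)_+$ for $z>0$. There are two cases for the sum defining $g_{2,d}(y)$:

- If $p\le y$, it is at most $(1-p)(1-y+p)_+\le(1-y/2)^2$.
- If $p>y$, it is at most $p(p-y)+(1-p)\le1-y\le(1-y/2)^2$.

One more step of (1) now gives

$$g_{3,1}(x)\le\sup_p\frac{p(1-x+p)^2+(1-p)(2-x+p)^2}{4}=\sup_p\frac{(2-x)^2+p(1-p)}{4}=\frac{(2-x)^2}{4}+\frac1{16}.$$

Thus $g_{3,1}(1.01)<0.308$, so $x_1\le1.01$. By (7), $g_{3,0}(0.98)<0.306$, so $x_0<0.98$.

**The Learner** On $D_0$, start with error rate $1/2$. If the first prediction is right, use error rate $0.24$ twice. Otherwise use error rate $0.76$ twice. Two of the outcomes are:

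| Mistakes | $\hat e$ | $\Delta$ | Probability |
|---|---|---|---|
| $(0,0,0)$ | $0$ | $0.98>x_0$ | $0.5\cdot0.76^2=0.2888$ |
| $(1,0,0)$ | $1$ | $1.02>x_1$ | $0.5\cdot0.24^2=0.0288$ |

The bound therefore fails with probability at least $0.3176>\delta$.

## 6. Discussion

The printed theorem has a very short proof, but the stronger statement it was meant to express is false. The counterexamples use adversarial learners. They remove the guarantee for arbitrary algorithms, but they do not show that any value reported by Kääriäinen and Langford lies below the corresponding true error. The test set, resampling and PAC-Bayesian bounds in that paper are unaffected.

The appropriate replacement depends on the application:

1. If a mistake budget can be fixed in advance, use the original recurrence at that budget, as in (6), and report the trivial bound when the budget is exceeded.
2. If the bound must adapt to the observed count and be exactly calibrated, use Theorem 2.
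3. If a closed form is wanted, or existing code for (1) must be reused, use Corollary 1.
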